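# A SHORT PROOF OF STRONG UNIFORM CONVERGENCE FOR NEAREST NEIGHBOR REGRESSION WITH BOUNDED CONDITIONAL VARIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that $X$ has bounded support $B\subset\mathbb R^d$, that $R(x)=E(Y\mid X=x)$ is continuous on $B$, and that $\operatorname{Var}(Y\mid X)$ is bounded. Cheng (1981) proved that $k$-nearest neighbor estimators converge to $R$ uniformly on $B$, almost surely, when $k/n\to0$ and $k/(n^{1/2}\log n)\to\infty$. We give a short proof that uses neither truncation nor an exponential inequality. It applies Kolmogorov's inequality a fixed number of times instead.

The proof covers all nonnegative weights of size $O(1/k)$ summing to one. Ties may be broken by index, or by any rule depending only on the design points and the comparisons among the distances. The only requirements on $k$ are $k/n\to0$ and $\liminf k/n^{1/2}>0$, and the latter cannot be weakened.

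## 1. Introduction

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent copies of a pair $(X,Y)$ in $\mathbb R^d\times\mathbb R$, from which $R(x)=E(Y\mid X=x)$ is to be estimated. Given $x$, write $(X^x_{1n},Y^x_{1n}),\dots,(X^x_{nn},Y^x_{nn})$ for the first $n$ pairs listed by increasing Euclidean distance $\|X_i-x\|$. The nearest neighbor estimator, which goes back to Fix and Hodges (1951) and Royall (1966), is

$$T_n(x)=\sum_{i=1}^n c_{in}Y^x_{in}.\tag{1.1}$$

Devroye (1978) also introduced the variant

$$\hat T_n(x)=T_n(X^x_{1n}).\tag{1.2}$$

The weights are nonrandom. For some integers $1\le k=k(n)\le n$ and a constant $C$, they are to satisfy

**Condition 1**

(i) $\sum_i c_{in}=1$ and $0\le c_{in}\le C/k$;

(ii) $c_{in}=0$ for $i>k$, and $k/n\to0$.

Call the array of signs of $\|x-X_i\|-\|x-X_j\|$, $1\le i<j\le n$, the *pattern* of $x$. It determines the listing, except within groups of tied observations. For these we adopt

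**Condition 2.** The order within tied groups is an arbitrary measurable function of the pattern of $x$, of $X_1,\dots,X_n$ and, if desired, of a randomization independent of the sample.

Breaking ties by index is an example.

Devroye (1978) proved strong uniform consistency under conditional moments of order greater than two, and asked whether two would suffice. The main theorem of Cheng (1981) shows that they do; see also Cheng (1984). Cheng truncates the responses at $n^{1/2}$ and controls separately the effects of truncation on the estimator and on its conditional mean. He then combines an exponential bound for the truncated sums with a combinatorial inequality, and takes the convergence of the bias from Devroye.

Later arguments, such as those of Biau and Devroye (2015, Chapter 12), Jiang (2019) and Bettinger, Portier and Saumard (2026), also count configurations of neighbors and apply an exponential bound. They assume exponential moments of the noise, so they do not give Cheng's theorem. Mukerjee (1993) treats strong uniform consistency with heavy-tailed errors.

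This note keeps the counting and dispenses with both the truncation and the exponential bound. At a single $x$, Chebyshev's inequality bounds the probability of a deviation by $O(1/k)$, which is too large to be summed over all patterns. But a sum of small terms can become large only by making $m$ smaller deviations in succession, and this has probability $O(k^{-m})$. A fixed $m$, depending only on $d$, is enough. The terms are small for all $x$ at once, because the largest of the $n$ errors is $o(n^{1/2})$.

## 2. Results

Let $P_X$ be the law of $X$, and $S^x(r)$ the open ball with center $x$ and radius $r$. The support

$$B=\{x: P_X(S^x(r))>0\text{ for all }r>0\}$$

is closed and has probability one. Write $\|g\|_A=\sup_{x\in A}|g(x)|$, and "w.p.1" for "with probability one".

**Assumption 1**

(i) $B$ is bounded and $R$ is continuous on $B$.

(ii) $E\big((Y-R(X))^2\mid X\big)\le D$ w.p.1, for a constant $D$.

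**THEOREM 1.** *Under Assumption 1 and Conditions 1 and 2, if $\liminf k/n^{1/2}>0$, then*

$$\|T_n-R\|_B\to0\quad\text{w.p.1.}$$

**COROLLARY 1.** *The same hypotheses give $\|\hat T_n-R\|_B\to0$ w.p.1.*

Theorem 1 and Corollary 1 of Cheng (1981) concern the special case $k=n^{1/2}\beta_n\log n$, $\beta_n\to\infty$, with nonincreasing weights of which the first $k$ are bounded below by a multiple of $1/k$. Remark 1 below shows that our lower bound on $k$ is best possible. The purpose of this note is the proof, and no priority is claimed for the range of $k$.

Cheng describes the order within ties as arbitrary. His proof needs an order that ignores the responses and produces polynomially many sets of neighbors, and Condition 2 is our explicit reading of that clause. Remark 2 shows that the theorem is false if ties are left wholly unrestricted. It also shows that, for Cheng's weights, no restriction is needed when $X$ has a density.

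The estimate behind Theorem 1 also gives a rate. Put $h=n^{-1/(2+d)}$, and let $A_n$ be nonrandom subsets of $B$.

**Assumption 2**

(i) $R$ is Lipschitz on $B$, and $E|Y|^{2+d}<\infty$.

(ii) For some constant $L$ and all large $n$, $P_X(S^x(Lh))\ge2h^d$ for every $x\in A_n$.

**THEOREM 2.** *Under Assumptions 1 and 2 and Conditions 1 and 2, with $k=\lfloor n^{2/(2+d)}\rfloor$, both $\|T_n-R\|_{A_n}$ and $\|\hat T_n-R\|_{A_n}$ are $o(n^{(\delta-1)/(2+d)})$ w.p.1, for every $\delta>0$.*

Cheng's second theorem states this rate for a density $f\ge\mu>0$ on $B$, over the set $B_n$ of points of $B$ at distance at least $\lambda h$ from the boundary. For such a density, Assumption 2(ii) holds with $A_n=B_n$ if $\mu v_d\lambda^d\ge2$, where $v_d$ is the volume of the unit ball. It holds with $A_n=B$ if $B\cap S^x(r)$ has volume at least a fixed positive multiple of $r^d$ for all $x\in B$ and small $r$. We do not obtain the rate for arbitrary $B$ and arbitrary $\lambda>0$, as it is stated there. Remark 3 shows that it can fail in that generality.

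## 3. Proofs

We use the strong law of large numbers, the Borel–Cantelli lemma and Kolmogorov's inequality. The last says that, for independent variables $\xi_i$ with mean zero and for $a>0$,

$$P\Big(\max_{l\le n}|\xi_1+\dots+\xi_l|>a\Big)\le a^{-2}\sum_{i\le n}E\xi_i^2.$$

Two classical lemmas are needed, and both are proved here. The first is the count of the faces of a hyperplane arrangement. For its use with nearest neighbors, see Biau and Devroye (2015, Theorem 12.2).

**LEMMA 1.** *For any $X_1,\dots,X_n$, at most $n^{2d}$ patterns occur as $x$ ranges over $\mathbb R^d$.*

PROOF. The pattern is the sign vector of the $N=n(n-1)/2$ affine functions $\|x-X_i\|^2-\|x-X_j\|^2$, and $2N+1\le n^2$. We show by induction that any $N$ affine functions in dimension $d$ have at most $(2N+1)^d$ sign vectors. This is clear if $N=0$ or $d=0$.

The signs of the first $N-1$ functions divide the space into convex cells. If the last function is constant, it splits no cell. Otherwise it splits only the cells meeting its zero hyperplane, each into at most three parts. By induction within that hyperplane, there are at most $(2N-1)^{d-1}$ such cells. The total is therefore at most $(2N-1)^d+2(2N-1)^{d-1}\le(2N+1)^d$. □

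The second lemma is the stopping time argument of Kahane (1968) and Hoffmann-Jørgensen (1974) in a simple form. Bounds of this kind also follow from Fuk and Nagaev (1971). They are a familiar tool for strong laws for weighted sums; see Li, Rao, Jiang and Wang (1995).

**LEMMA 2.** *Let $\xi_1,\dots,\xi_n$ be independent, with mean zero and $\sum E\xi_i^2\le v$. For every $a>0$ and integer $m\ge1$,*

$$P\Big(\Big|\sum_i\xi_i\Big|>2ma,\ \max_i|\xi_i|\le a\Big)\le(v/a^2)^m.$$

PROOF. Put $U_l=\xi_1+\dots+\xi_l$ and $\tau_0=0$. Let $\tau_{j+1}$ be the first $l$ in $(\tau_j,n]$ with $|U_l-U_{\tau_j}|>a$, or $\infty$ if there is none. The event $\{\tau_j=l\}$ is independent of $\xi_{l+1},\dots,\xi_n$. Applying Kolmogorov's inequality to these variables and summing over $l$ gives

$$P(\tau_{j+1}<\infty)\le(v/a^2)\,P(\tau_j<\infty).$$

Hence $P(\tau_m<\infty)\le(v/a^2)^m$.

If all $|\xi_i|\le a$, the sum moves by at most $2a$ between consecutive finite stopping times, and by at most $a$ after the last one. In that case $|U_n|>2ma$ forces $\tau_m<\infty$. □

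**PROOF OF THEOREM 1.** Put $Z_i=Y_i-R(X_i)$, $M_n=\max_{i\le n}|Z_i|$ and

$$W_n(x)=\sum_i c_{in}\big(Y^x_{in}-R(X^x_{in})\big).$$

By Condition 1,

$$|T_n(x)-R(x)|\le|W_n(x)|+\max_{i\le k}|R(X^x_{in})-R(x)|.\tag{3.1}$$

The last term is handled by the usual compactness argument. Given $r>0$, cover $B$ by finitely many balls of radius $r$ centered in $B$. Each has positive probability and $k/n\to0$, so by the strong law each eventually contains at least $k$ sample points, w.p.1. Every $x\in B$ then has its $k$ nearest neighbors within distance $2r$. Since $R$ is uniformly continuous on $B$, the last term of (3.1) tends to zero uniformly on $B$, w.p.1.

For $W_n$, condition on all the $X_i$ and on the randomization, if any. The $Z_i$ are then independent, with mean zero and variance at most $D$. By Condition 2, all $x$ with a given pattern give the same sum $W_n(x)=\sum w_iZ_i$, where $(w_i)$ is a fixed rearrangement of $(c_{in})$. Its terms are at most $CM_n/k$ in absolute value, and its variance is at most $D\sum w_i^2\le CD/k$. Applying Lemma 2 to each of the at most $n^{2d}$ patterns and removing the conditioning, we get

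$$P\big(\|W_n\|_{\mathbb R^d}>2ma,\ CM_n/k\le a\big)\le n^{2d}\Big(\frac{CD}{ka^2}\Big)^m.\tag{3.2}$$

Fix $a>0$ and take $m=4d+4$. Since $1/k=O(n^{-1/2})$, the right side is $O(n^{-2})$. So w.p.1 the event in (3.2) occurs only finitely often.

The strong law for the $Z_i^2$ gives $Z_n^2/n\to0$, and hence $M_n=o(n^{1/2})$, w.p.1. Thus $CM_n/k\le a$ for all large $n$, and so $\limsup\|W_n\|_{\mathbb R^d}\le2ma$ w.p.1. Let $a\downarrow0$ along a sequence. □

**PROOF OF COROLLARY 1.** Since $X^x_{1n}\in B$,

$$|\hat T_n(x)-R(x)|\le\|T_n-R\|_B+|R(X^x_{1n})-R(x)|.$$

Both terms were just shown to tend to zero uniformly on $B$, w.p.1. □

The main theorem and its corollary are now proved. What follows concerns the rate and the role of the hypotheses.

**PROOF OF THEOREM 2.** Here $h^{-2}/2\le k\le h^{-2}=nh^d$, and the claimed rate is $o(h^{1-\delta})$. In (3.2) take $a=h^{1-\delta/2}$. Then $ka^2\ge n^{\delta/(2+d)}/2$, so the right side is summable for a large fixed $m$. As $R$ is bounded on $B$, we have $E|Z_1|^{2+d}<\infty$. The strong law now gives $M_n=o(1/h)$, so $M_n/k=o(h)$. Hence, w.p.1, for all large $n$,

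$$\|W_n\|_{\mathbb R^d}\le2mh^{1-\delta/2}=o(h^{1-\delta}).$$

Next take a maximal disjoint family of balls $S^x(Lh)$ with $x\in A_n$. Each has probability $p\ge2k/n$, so there are at most $n$ of them. For one such ball $S$, apply Lemma 2 with $\xi_i=I[X_i\in S]-p$, $v=np$ and $a=np/(4m)$, noting that $a\ge1$ for large $n$. It shows that $S$ contains fewer than $k$ sample points with probability at most $(8m^2/k)^m$. For $m=2(2+d)$ this is $O(n^{-4})$. So w.p.1 every ball in the family contains at least $k$ sample points for all large $n$.

By maximality, each $x\in A_n$ is within $2Lh$ of the center of one of these balls. Its $k$ nearest neighbors therefore lie within $3Lh$ of $x$. Those of $X^x_{1n}$ lie within $6Lh$ of $X^x_{1n}$, hence within $9Lh$ of $x$. As $R$ is Lipschitz, both estimators differ from $R$ on $A_n$ by at most $\|W_n\|_{\mathbb R^d}+O(h)$. □

**REMARK 1.** *If $\liminf k/n^{1/2}=0$, the estimator with uniform weights $1/k$ fails to be uniformly consistent for some law satisfying Assumption 1.*

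Choose $n_1<n_2<\cdots$ with $k(n_j)^2/n_j\le2^{-j}$. Let $X$ be uniform on $[0,1]^d$ and $Y=\varepsilon V$, where $X,\varepsilon,V$ are independent and $\varepsilon$ is a fair sign. The law of $V$ puts mass $1/n_j$ at $k(n_j)$ for each $j\ge1$, and the remaining mass at $0$. Then $R=0$ and $EY^2\le1$.

For $n=n_j$, with probability at least $1/2$ some $i\le n$ has $|Y_i|=k$. For the first such $i$, reversing the sign of $Y_i$ changes $T_n(X_i)$ by $2$. Therefore $P(\|T_n-R\|_B\ge1)\ge1/4$ for every $n=n_j$.

**REMARK 2.** *Some restriction on ties is necessary.* Let $X$ equal $0$ with probability $1/2$ and be uniform on $[0,1]$ otherwise. Let $Y$ be an independent fair sign, so that $R=0$. For all sufficiently small $x\ge0$, the observations at $0$ are tied for nearest, and eventually more than $k$ of them have response $1$. A rule that lists those first gives $\|T_n-R\|_B=1$. So does a rule that ignores the responses but runs through all orders of the tied group as $x$ varies.

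*Condition 2 may be dropped from all the results above if the weights are nonincreasing and every sphere has $P_X$-measure zero.* We first check that, w.p.1, no $d+2$ sample points lie on a sphere. A sphere is the zero set of a nonzero linear form in $\phi(u)=(1,u,\|u\|^2)\in\mathbb R^{d+2}$. If $X_1,\dots,X_{d+2}$ lie on one, then some $\phi(X_j)$ is in the span of its predecessors. There is then a sphere through $X_1,\dots,X_{j-1}$, and $X_j$ lies on every such sphere. Given $X_1,\dots,X_{j-1}$, this has probability zero.

Tied groups thus have at most $d+1$ members. Reordering a group changes each member's weight by at most the decrease of $c_{in}$ across that group, and these decreases sum to at most $C/k$. So $W_n(x)$ differs from its value under the index rule by at most $(d+1)CM_n/k$. This is $o(1)$ in Theorem 1 and $o(h)$ in Theorem 2. The bounds on the remaining terms hold for every order.

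**REMARK 3.** *A density bounded below on $B$ does not give the rate on $B_n$ for every $\lambda>0$.*

Let $d=1$, and let $X$ have density $3$ on the union of the intervals $I_j=[2^{-j},2^{-j}+4^{-j}]$, $j\ge1$, and the point $0$. Take $Y=X$, uniform weights and $\lambda=1/128$. For $n=64^{j-3}$, $j\ge4$, we have $k=nh$ and $\lambda h=4^{-j}/2$. Hence the midpoint $x_j$ of $I_j$ belongs to $B_n$.

The expected number of sample points below $2^{1-j}$ is $n4^{1-j}=k/16$. With probability at least $1/2$ there are fewer than $k/8$ of them. In that case $T_n(x_j)\ge\frac74\,2^{-j}$, whereas $R(x_j)\le\frac54\,2^{-j}$. Thus, along these $n$,

$$P\big(\|T_n-R\|_{B_n}\ge n^{-1/6}/16\big)\ge1/2,$$

and the rate fails for $\delta=1/2$.
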